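# STEPLENGTH OPTIMIZATION AND A TRUNCATED KANTOROVICH INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Summary**

Reusken estimated the gain from an optimal steplength in a linear iteration for a symmetric positive definite problem, assuming that the error iteration is symmetric, positive semi-definite and of norm less than one in the energy inner product. Under the same assumptions we derive his main estimate, in a sharper form, by summing one quadratic inequality over the spectrum. We also prove his worst case bound and the consequences for Galerkin coarse grid correction.

## 1. Introduction

A step of a linear iterative method can be improved by scaling its correction so as to minimize the energy norm of the new error. Reusken [6] analyzed this modification and applied it to multigrid methods. Let $M$ and $F$ be the error iterations without and with steplength optimization. Suppose that $M$ is symmetric and positive semi-definite in the energy inner product, with $\lambda=\|M\|<1$. The main result of [6], Theorem 2 there, bounds $\|F(v)\|/\|Mv\|$ for errors $v$ which have much, but not necessarily all, of their weight in an upper part $[\beta\lambda,\lambda]$ of the spectrum.

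If all the weight lies in that part, the Kantorovich inequality [3] applies. This is the usual tool for exact line searches; see [1] for a recent use in projection methods. The difficulty is the weight near the eigenvalue zero, where the Kantorovich constant degenerates. In [6] this weight is removed in three stages: an estimate for cutting off one slice of the spectrum, an induction over $m$ slices, and a limit $m\to\infty$ in the resulting product (Lemmas 3.7–3.9 there). The Kantorovich inequality is then applied to what is left. We know of no other proof of the theorem.

Here the spectrum is kept whole. We use that, for $0<\alpha\le1$,

$$x^2+\min(x,\alpha)\le(1+\alpha)x\qquad(0\le x\le1).$$

On $[\alpha,1]$ this is $(x-\alpha)(1-x)\ge0$. Summing the latter inequality and comparing arithmetic and geometric means is a well-known proof of the Kantorovich inequality; see Diaz and Metcalf [2] and Rennie [5]. More generally, it is standard to obtain moment bounds from pointwise bounds [4]. Our observation is that replacing the constant $\alpha$ by $\min(x,\alpha)$ keeps the inequality valid down to zero, and that the new term sums to an integral of the square of Reusken's weight function. This replaces the three stages above as well as the appeal to the Kantorovich inequality. It also gives a smaller bound and makes the threshold $2/3$ in [6] unnecessary.

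Section 2 fixes the setting. Theorems 1, 2 and 3 are Reusken's and are numbered as in [6]. The main one, Theorem 2, is deduced from Lemma 3.1, which uses only the minimizing property of the steplength. Theorems 1 and 3 are included so that the application to multigrid is proved in full. None of the proofs depends on a cited result.

## 2. Linear iterations with an optimal steplength

Let $L$ be a symmetric positive definite operator on a finite dimensional real space $U$ with scalar product $\langle\cdot,\cdot\rangle$. We write $(u,v)=\langle Lu,v\rangle$ and $\|u\|=(u,u)^{1/2}$. For the equation $Lu^*=f$ consider the iteration

$$\phi(u,f)=Mu+(I-M)L^{-1}f.$$

**Assumption 2.1.** Throughout, $M$ is symmetric and positive semi-definite with respect to $(\cdot,\cdot)$, and $\lambda:=\|M\|<1$. Its kernel is denoted by $K$.

If $u$ has error $v=u-u^*\ne0$, the correction is $d=\phi(u,f)-u=(M-I)v\neq0$. The modified method moves to $u+\tau d$, where

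$$\tau=\frac{\langle f-Lu,d\rangle}{\langle Ld,d\rangle}=\frac{(v,(I-M)v)}{\|(I-M)v\|^2}$$

minimizes $t\mapsto\|v+td\|$. The new error is $F(v):=v+\tau d$, and we put $F(0)=0$. Thus $F(\gamma v)=\gamma F(v)$ for real $\gamma$, and

$$\|F(v)\|\le\|(1-t)v+tMv\|\qquad\text{for all }t\in\mathbb R.\tag{1}$$

In particular $\|F(v)\|\le\|Mv\|$, so $F$ vanishes on $K$.

## 3. Bounds for the improvement

We begin with the worst case bound, which is not needed for Theorem 2. For $\mu\in\,]0,1[$ and $x\in[0,1]$ put

$$g_\mu(x)=x(1-x^2)^{1/2}\bigl(1+\mu(\mu-2)x^2\bigr)^{-1/2}.$$

**Theorem 1.** *Let $v\in U\setminus K$ and $\mu\in\,]0,\lambda]$ satisfy $\|Mv\|^2\le\mu(Mv,v)$; for $\mu=\lambda$ this always holds. Then*

$$\frac{\|F(v)\|}{\|v\|}\le\mu\,g_\mu\Bigl(\frac{\|Mv\|}{\mu\|v\|}\Bigr)\le\frac{\mu}{2-\mu}.$$

**Proof.** The value $\mu=\lambda$ is admissible because the eigenvalues of $M$ lie in $[0,\lambda]$. Let $\|v\|=1$ and $z=\|Mv\|^2/\mu^2$. Then $\mu z\le(Mv,v)\le\mu z^{1/2}$, so $z\le1$. For $t\ge1$ we have $t(1-t)\le0$, and expanding the square in (1) gives

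$$\|F(v)\|^2\le(1-z)(1-t)^2+z(1-t+t\mu)^2=:R(t).$$

Here $R(t)=1-2(1-\mu z)t+Dt^2$ with $D=1+\mu(\mu-2)z$, and $0<D\le1-\mu z$. So $R$ takes its minimum at $(1-\mu z)/D\ge1$. The minimum is $\mu^2z(1-z)/D=\mu^2g_\mu(z^{1/2})^2$, which proves the first inequality. The second follows by comparison with the classical fixed steplength $t=2/(2-\mu)$, at which both squares in the definition of $R$ equal $\mu^2/(2-\mu)^2$. $\square$

**Weight functions.** Let $(v_i)$ be an eigenvector basis of $M$, orthonormal for $(\cdot,\cdot)$, and take $v\in U\setminus K$. Then $\lambda>0$, and we can write the eigenvalues as $\lambda x_i$ with $x_i\in[0,1]$. The weights $\omega_i=(v,v_i)^2/\|v\|^2$ have sum one. The accumulative weight function of [6] is

$$\psi_v(t)=\Bigl(\sum_{i:\,x_i\ge t}\omega_i\Bigr)^{1/2}\qquad(0\le t\le1).$$

It is non-increasing, and $\psi_v(0)=1$.

**Lemma 3.1.** *For all $v\in U\setminus K$ and $\alpha\in\,]0,1]$,*

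$$\frac{\|F(v)\|}{\|Mv\|}\le\frac1{1-\lambda}\Bigl[1-\frac4{(1+\alpha)^2}\int_0^\alpha\psi_v(t)^2\,dt\Bigr]^{1/2}.$$

**Proof.** Let $\|v\|=1$ and put

$$a=\sum_i\omega_ix_i,\qquad b=\sum_i\omega_ix_i^2,\qquad c=\int_0^\alpha\psi_v(t)^2\,dt=\sum_i\omega_i\min(x_i,\alpha).$$

Then $a\le1$, $\|Mv\|^2=\lambda^2b>0$ and $\|Mv-\lambda av\|^2=\lambda^2(b-a^2)$. The choice $t=1/(1-\lambda a)$ in (1) gives

$$\|F(v)\|\le\frac{\|Mv-\lambda av\|}{1-\lambda a}\le\frac{\|Mv\|}{1-\lambda}\Bigl(1-\frac{a^2}b\Bigr)^{1/2}.\tag{2}$$

For $x\in[0,1]$ we have $x^2+\min(x,\alpha)\le(1+\alpha)x$, because the difference of the two sides is $x(\alpha-x)$ if $x\le\alpha$ and $(x-\alpha)(1-x)$ if $x\ge\alpha$. Summing with the weights $\omega_i$ gives $b+c\le(1+\alpha)a$. Hence

$$4bc\le(b+c)^2\le(1+\alpha)^2a^2.\tag{3}$$

So $a^2/b\ge4c/(1+\alpha)^2$, and we insert this in (2). $\square$

Reusken's bounds are expressed in terms of $\psi_v(\beta)$ and

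$$W(v,\beta)=\frac1{\beta(1-\psi_v(\beta))}\int_0^\beta\bigl(\psi_v(t)-\psi_v(\beta)\bigr)\,dt,$$

with $W(v,\beta)=1$ if $\psi_v(\beta)=1$. Since $\psi_v(\beta)\le\psi_v(t)\le1$ on $[0,\beta]$, we have $0\le W(v,\beta)\le1$.

**Theorem 2.** *Let $v\in U\setminus K$ and $\beta\in\,]0,1]$ satisfy $\psi_v(\beta)>0$. Then*

$$\text{(a)}\quad\frac{\|F(v)\|}{\|Mv\|}\le\frac1{1-\lambda}\Bigl[1-\frac{4\beta}{(1+\beta)^2}\Bigl\{1-2\Bigl(\frac1{\psi_v(\beta)}-1\Bigr)\bigl(1-\beta W(v,\beta)\bigr)\Bigr\}\Bigr]^{1/2},$$

$$\text{(b)}\quad\frac{\|F(v)\|}{\|Mv\|}\le\frac1{1-\lambda}\Bigl[1-\frac{4\beta}{(1+\beta)^2}\Bigl\{1-2\Bigl(\frac1{\psi_v(\beta)}-1\Bigr)\Bigr\}\Bigr]^{1/2}.$$

(c) *If $\alpha\in\,]\beta,1]$ and $v$ has no component belonging to an eigenvalue in $[\beta\lambda,\alpha\lambda[$, then $4\beta/(1+\beta)^2$ may be replaced by $4\alpha/(1+\alpha)^2$ in* (a).

**Proof.** We prove (a) and (c) together, taking $\alpha=\beta$ for (a). Write $y=\psi_v(\beta)$ and $W=W(v,\beta)$. In both cases $\psi_v=y$ on $[\beta,\alpha]$, so the definition of $W$ gives

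$$\frac1\alpha\int_0^\alpha\psi_v(t)\,dt=y+\frac{(1-y)\beta W}\alpha\ge1-(1-y)(1-\beta W).$$

Since $\psi_v^2\ge2\psi_v-1$ and $1-y\le1/y-1$, it follows that

$$\frac1\alpha\int_0^\alpha\psi_v(t)^2\,dt\ge1-2\Bigl(\frac1y-1\Bigr)(1-\beta W).$$

Lemma 3.1 now gives (a) and (c). Part (b) follows from (a) and $W\ge0$. $\square$

**Remark 3.2.** In [6] the theorem is stated for $\psi_v(\beta)\ge2/3$, a condition that arises in estimating the product over the slices. For small $\psi_v(\beta)$ the terms in braces can be negative, and Lemma 3.1 is then more informative. Indeed, with $y$ and $W$ as above, the Cauchy–Schwarz inequality gives

$$\frac1\beta\int_0^\beta\psi_v(t)^2\,dt\ge\bigl(y+(1-y)W\bigr)^2\ge y^2 .$$

So the terms in braces in (a) and (b) may be replaced by $(y+(1-y)W)^2$ and $y^2$, respectively. For $\beta=3/4$, $y=0.93$ and $W=0.9$ this lowers the square root in (a) from about $0.26$ to about $0.18$.

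**Example.** Lemma 3.1 is sharp apart from the factor $1/(1-\lambda)$. Take $\alpha\in\,]0,1[$ and $\theta\in\,]0,1]$. Let $M$ have the eigenvalues $0,\ \alpha\lambda,\ \lambda$, and let the unit vector $v$ have the corresponding weights

$$1-\theta,\qquad\frac\theta{1+\alpha},\qquad\frac{\alpha\theta}{1+\alpha}.$$

Then $a=2\alpha\theta/(1+\alpha)$ and $b=c=\alpha\theta$, so equality holds in (3). The component of $F(v)$ orthogonal to $v$ is $\tau(Mv-\lambda av)$, and $\tau\ge1$ because $(I-M)^2\le I-M$. Therefore

$$\frac{\|F(v)\|}{\|Mv\|}\ge\Bigl(1-\frac{a^2}b\Bigr)^{1/2}=\Bigl[1-\frac{4c}{(1+\alpha)^2}\Bigr]^{1/2}.$$

As $\theta$ varies, the integral $c$ takes all its possible values.

## 4. Application to coarse grid correction

We now optimize the steplength on the second finest grid of a multigrid method. The reduction to Section 3 is the one in [6, Section 4].

Let $L_k$ and $L_{k-1}$ be symmetric positive definite operators on nonzero Euclidean spaces $U_k$ and $U_{k-1}$, with energy norms $\|\cdot\|$ and $\|\cdot\|_{k-1}$. Let $p:U_{k-1}\to U_k$ be the prolongation, $r$ the restriction, and $S$ the error iteration of all pre-smoothing steps together. We assume

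$$r=p^*,\qquad L_{k-1}=rL_kp,\qquad S\text{ is invertible}.\tag{4}$$

These conditions follow from those in [6]. For an error $v\in U_k$, the coarse grid equation has the solution $\bar v=L_{k-1}^{-1}rL_kSv$, and the two-grid method leaves the error $Tv=Sv-p\bar v$.

Suppose that the coarse grid equation is instead treated by one step of an iteration started at zero. Let its error iteration $M_{k-1}$ satisfy Assumption 2.1 on $U_{k-1}$, with $\lambda=\|M_{k-1}\|_{k-1}$. Let $F_{k-1}$ be the version with optimal steplength. With $A=M_{k-1}$ or $A=F_{k-1}$, the step produces $\bar v+A(-\bar v)=\bar v-A(\bar v)$. The new fine grid error is therefore

$$\tilde T(v)=Tv+pA(\bar v).$$

On $E=\{v\in U_k\mid p\bar v\ne0\}$ the loss relative to the two-grid method is measured by

$$q(v)=\frac{\|\tilde T(v)\|^2-\|Tv\|^2}{\|Sv\|^2-\|Tv\|^2}.$$

We write $q^M$ and $q^F$ for the two choices of $A$. Weight functions now refer to $M_{k-1}$.

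**Theorem 3.** *Assume* (4), *and let $M_{k-1}$ satisfy Assumption 2.1. Then for all $v\in E$:*

(a) $0\le q^F(v)\le q^M(v)\le\max_Eq^M=\lambda^2$.

(b) $q^F(v)\le\lambda^2/(2-\lambda)^2$.

(c) *If $\lambda>0$, then $q^F(v)\le h_\lambda\bigl(q^M(v)/\lambda^2\bigr)\,q^M(v)$, where $h_\lambda(x)=(1-x)/(1+\lambda(\lambda-2)x)$.*

(d) *If $M_{k-1}\bar v\ne0$, $\beta\in\,]0,1]$ and $\psi_{\bar v}(\beta)>0$, then*

$$q^F(v)\le\frac1{(1-\lambda)^2}\Bigl[1-\frac{4\beta}{(1+\beta)^2}\Bigl\{1-2\Bigl(\frac1{\psi_{\bar v}(\beta)}-1\Bigr)\bigl(1-\beta W(\bar v,\beta)\bigr)\Bigr\}\Bigr]q^M(v).$$

**Proof.** By (4) we have $\|pw\|=\|w\|_{k-1}$ for all $w\in U_{k-1}$. Also $rL_kTv=0$, so $Tv$ is orthogonal to the range of $p$ in the energy inner product. Pythagoras' theorem, applied to $\tilde T(v)$ and to $Sv=Tv+p\bar v$, gives

$$q^M(v)=\frac{\|M_{k-1}\bar v\|_{k-1}^2}{\|\bar v\|_{k-1}^2},\qquad q^F(v)=\frac{\|F_{k-1}(\bar v)\|_{k-1}^2}{\|\bar v\|_{k-1}^2}.$$

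Every nonzero $w\in U_{k-1}$ occurs as $\bar v$, namely for $v=S^{-1}pw\in E$. Hence $\max_Eq^M=\lambda^2$, and (1) with $t=1$ completes (a). If $M_{k-1}\bar v=0$, both quotients vanish and (b), (c) hold. Otherwise (b) and (c) follow by squaring Theorem 1 with $\mu=\lambda$, and (d) by squaring Theorem 2(a). $\square$
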